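# Monotone Submodular Maximization over Any $d$-Dimensional Class with $\widetilde O(n/k+d)$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ out of $n$ elements to approximately maximize a monotone submodular function takes $\widetilde\Omega(n)$ value queries when $k=o(n)$ [Peng, Rubinstein, ICML'25]. We show that, apart from a term $n/k$, the cost is at most the dimension of the class from which the objective comes. For *every* known class of pseudo-dimension $d$, and in particular every class of $2^d$ functions, $\widetilde O(n/k+d)$ exact value queries give a $(1-1/e-\epsilon)$-approximation in expectation. The bound extends to any known matroid constraint, with $n/k$ replaced by the fractional covering number. In the worst case over classes it is tight up to polylog factors, provided that $\log n\le d\le n$ and $k/n$ is below a small constant.

The proof is a reduction to online prediction. Given an untrusted model that predicts the oracle's answers, our algorithm spends $\widetilde O(n/k)$ queries plus $\widetilde O(1)$ per wrong prediction, and its approximation guarantee holds however bad the model is. We count queries only; the predictors for general classes need not be computationally efficient.

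## 1. Introduction

We study how to choose a valuable $k$-subset of $n$ elements when the value $f(S)$ of a subset is monotone submodular and costly to measure. Our setting has two features.

**Costly evaluations** A query may stand for a training run or a field experiment, so we want far fewer than $n$ of them.

**A model with few unknowns** The objective belongs to a known class whose dimension $d$ may be much smaller than $n$. For example, the elements may have known feature vectors, with $f$ depending on them through a few hidden parameters.

Without the second feature, few queries are not enough. Kuhnle (2021) and Li et al. (2022) proved that a constant approximation needs $\Omega(n/k)$ queries, and Peng & Rubinstein (2025) raised this to $\widetilde\Omega(n)$ for all $k=o(n)$. The first bound already holds when a single element is hidden. The second hides $k$ elements and also gives each of the $n$ elements an independent random weight. Is all of this randomness needed? Or can an objective with few unknowns be equally hard?

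One cannot answer this by learning $f$ first, since identifying one of $2^d$ submodular functions may take exponentially many queries in $d$ (see Theorem 4.7). Maximization turns out to be much cheaper.

**Theorem** (Known class: informal version of Theorems 4.5, 4.6, 4.7)**.**

- *For every class of monotone submodular functions of pseudo-dimension $d$, there is an algorithm with expected ratio $1-1/e-\epsilon$ that makes $\widetilde O(n/k+d)$ queries. Under a known matroid constraint with fractional covering number $\chi$, the bound is $\widetilde O(\chi+d)$.*
- *If $\log n\le d\le n$ and $k=o(n)$, then for every constant ratio some class of at most $2^d$ functions needs $\widetilde\Omega(n/k+d)$ queries.*
- *If $d=o(k)$ and $k=o(n)$, then for every constant ratio above $1-1/e$ some class of at most $2^d$ functions needs $\Omega(2^d/n)-1$ queries.*

The two costs add rather than multiply, and the class needs no structure beyond its dimension. For instance, let $f(S)=\sum_{j\le s}\max_{i\in S}\mathrm{sim}(v_i,u_j)$. Here the nonnegative similarity and the features $v_i\in\mathbb R^r$ are known, and the targets $u_j$ are hidden and have $b$-bit coordinates. Then $\widetilde O(n/k+srb)$ queries suffice, whatever the similarity is.

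The upper bound comes from a result that assumes no class at all. Suppose that an arbitrary learner tries to predict the oracle's answers and may update itself after each one.

**Theorem** (Untrusted predictor: informal version of Theorems 4.1, 4.4)**.**

- *For every monotone submodular $f$ and every predictor, one can obtain expected ratio $1-1/e-\epsilon$ with $\widetilde O(n/k+M)$ queries, where $M$ is the number of wrong predictions during the run.*
- *For every known discrete distribution over monotone submodular functions, $\widetilde O(n/k+H)$ queries suffice in expectation, where $H$ is its entropy.*

This answers the question about randomness. For $k=n^{\Omega(1)}$, any distribution that forces $\widetilde\Omega(n)$ queries at a constant ratio below $1-1/e$ has entropy $\widetilde\Omega(n)$. In particular, no construction determined by a hidden $k$-set alone can prove more than $\widetilde O(n/k+k)$ at such ratios. At $k=\sqrt n$ this is $\widetilde O(\sqrt n)$.

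**Queries, running time and accuracy** We do not bound running time in general, because our predictors search over the class. For a cardinality constraint, the reduction itself uses polynomially many real-number operations and calls to the predictor. The oracle must be exact. Predictions need not be: errors up to $\delta$ may be left uncounted, at a loss of $4k\delta$ in value.

**Additional related work** For unrestricted objectives, stochastic greedy makes $O(n\log(1/\epsilon))$ queries (Mirzasoleiman et al., 2015). Abdi et al. (2026) approach $1-1/e$ for large $k$ with $4n+1$ queries, and Terao (2026) handles matroids with nearly linearly many value queries. We know of no earlier sublinear bound for arbitrary classes of small pseudo-dimension.

Linear combinations of $d$ known submodular functions, as in Yue & Guestrin (2011), are an easy case, since $d$ exact queries identify the objective. Balkanski et al. (2017) showed that learnability does not imply that one can optimize from passive samples. Predictions of arrivals and deletions speed up dynamic submodular maximization (Agarwal & Balkanski, 2023). The model closest to ours is that of Eberle et al. (2024), who use a cheap, unreliable independence oracle to find a maximum-weight basis.

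### 1.1. Technique Overview

**Checking $n$ marginals at once** We run continuous greedy (Calinescu et al., 2011) at points where each element enters the random set $R$ with probability at least about $\epsilon k/n$. The gradient requires $f(R+i)-f(R)$ for all $i$, and we would like to read these values off the predictor. The set $R+i$ is distributed as $R$ conditioned on containing $i$. A query to $R$ therefore tests the predictor for all $i\in R$ simultaneously, and $\widetilde O(n/k)$ queries test every element many times.

**Paying once per mistake** Repeating this test after every mistake would cost $(n/k)\cdot M$. Instead we flag the elements that lie in unusually many mispredicted sets. The incidence graph between sampled sets and elements is an expander, so there are no more flagged elements than mistakes. We measure the flagged marginals with true queries and use trimmed means of predictions for the rest. The test is repeated only if an $\Omega(\epsilon)$ fraction of it fails, and then the mistakes pay for it.

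**Using few gradients** Each gradient costs $\widetilde O(n/k)$, so we can afford only polylogarithmically many. Given an estimate $g$, we move in the feasible direction $y$ that maximizes $\sum_i(g_iy_i)^{1-\eta}$, where $\eta\approx\epsilon/\log n$. This is almost the greedy direction. By Hölder's inequality, once it loses an $\epsilon$ fraction of its value, the maximum over *all* directions has lost about an $\epsilon\eta$ fraction. Hence the direction changes only a few times.

*Remark* 1.1 (Comparison with previous techniques). In exact learning, certificates combined with the halving algorithm (Littlestone, 1988) give bounds of the form "certificate size times $\log|\mathcal C|$" (Hegedűs, 1995; Hellerstein et al., 1996). Our analogue replaces this product by a sum. The test is in the spirit of self-correction (Blum et al., 1993), and the flagging rule resembles expander decoding (Sipser & Spielman, 1996). That polylogarithmically many stages suffice for matroids is known from parallel algorithms (Balkanski et al., 2019; Chekuri & Quanrud, 2019; Ene et al., 2019). We give a short variant that tolerates trimmed estimates.

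**Organization of the paper** Section 2 fixes the model. Section 3 estimates one gradient. Section 4 gives the algorithm, its consequences and the lower bounds. The remaining proofs are in the appendix.

## 2. Preliminary

**Notation** We write $R+i=R\cup\{i\}$ and $(a)_+=\max\{a,0\}$. Vector inequalities, minima and the product $g\circ y$ are coordinatewise, and $\log$ has base 2. We assume $n\ge2$ and $\epsilon\in(0,1/100]$, and set $\omega=n/\epsilon$. The notation $\widetilde O$ hides factors $\mathrm{poly}(\log n,1/\epsilon)$.

**Submodular maximization** Let $f_R(i)=f(R+i)-f(R)$. The objective $f:2^{[n]}\to\mathbb R_{\ge0}$ has $f(\emptyset)=0$ and is monotone submodular, meaning that $f_R(i)$ is nonnegative and nonincreasing in $R$. A query returns $f(S)$ for any $S\subseteq[n]$.

The feasible sets are the independent sets of a known matroid of rank $k$, whose loops have been deleted. Let $\mathrm{OPT}$ be the largest feasible value, so that $f(\{i\})\le\mathrm{OPT}$ for every $i$. Let $P$ be the matroid polytope and let
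$$\chi=\max_{\emptyset\ne U\subseteq[n]}|U|/\mathrm{rank}(U)\in[1,n]$$
be the fractional covering number. The rank inequalities defining $P$ give $\mathbf 1/\chi\in P$. A cardinality constraint has $\chi=n/k$.

For $x\in\mathbb R^n_{\ge0}$, let $\mu_x$ be the distribution that includes each $i$ independently with probability $1-e^{-x_i}$. Put $G(x)=\mathbb E_{R\sim\mu_x}f(R)$. Differentiating gives
$$\partial_iG(x)=\mathbb E_{R\sim\mu_x}f_R(i),$$
which is nonnegative and nonincreasing in $x$.

**Fact 2.1** (Swap rounding; Chekuri et al., 2010). *Given $x\in P$, one can sample an independent set $S$ with $\mathbb Ef(S)\ge G(x)$ without querying $f$.*

Here the rounding is applied to the point $(1-e^{-x_i})_i$, which is at most $x$ and hence lies in $P$.

**Predictors** Fix a tolerance $\delta\ge0$. In a *trial at $x$*, the predictor first commits to a function $h:2^{[n]}\to\mathbb R$. It may depend on $x$, on everything that has happened so far, and even on $f$. The algorithm then draws a fresh $R\sim\mu_x$, queries it, and shows $(R,f(R))$ to the predictor. The trial is a *mistake* if $|h(R)-f(R)|>\delta$. Evaluations of $h$ are free.

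**Probability and dimension** We use three standard facts.

**Fact 2.2** (Chernoff bound). *If $X$ is binomial or hypergeometric and $\mathbb EX\le a/8$, then $\Pr[X\ge a]\le(e/8)^a\le e^{-a}$.*

**Fact 2.3** (DKW inequality; Massart, 1990). *Take $m$ independent samples of a real random variable $X$. With probability at least $1-2e^{-2m\epsilon^2}$, for every $z$, the fraction of samples above $z$ is within $\epsilon$ of $\Pr[X>z]$.*

The *pseudo-dimension* of a class $\mathcal C$ is the largest $d$ for which there are sets $S_1,\dots,S_d$ and reals $a_1,\dots,a_d$ such that $(\mathbf 1[h(S_j)>a_j])_{j\le d}$ takes all $2^d$ values as $h$ ranges over $\mathcal C$. It is at most $\log|\mathcal C|$.

**Fact 2.4** (Haussler, 1995). *Let a class of $[0,1]$-valued functions have pseudo-dimension at most $d$. For every distribution $\mu$ and $\gamma\in(0,1)$, it has a $\gamma$-cover in $L_1(\mu)$ of size at most $e(d+1)(2e/\gamma)^d$.*

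## 3. Gradient Estimation with an Untrusted Predictor

**Theorem 3.1.** *Let $x\ge(\epsilon/\chi)\mathbf 1$. For every predictor, with probability at least $1-\omega^{-30}$,* ESTIMATE$(x)$ *returns $g\ge0$ such that for all $i\in[n]$ and $c\ge0$,*
$$\mathbb E_{R\sim\mu_x}\min\{f_R(i),c\}-16\epsilon c-4\delta\ \le\ g_i\ \le\ \partial_iG(x).\tag{1}$$
*It always makes $O((\chi+\min\{M,n\})\epsilon^{-2}\log\omega)$ queries, where $M$ counts the mistakes during the call.*

The lower bound in (1) is truncated because rare, very large marginals may go unseen. Lemma 4.3 shows that this is harmless.

**Parameters and notation** Let
$$L=40\ln\omega,\qquad m=\lceil2\chi L/\epsilon^2\rceil\le\omega^4,\qquad m_0=\lceil L/\epsilon^2\rceil,\qquad p_i=1-e^{-x_i}.$$
Since $p_i\ge\epsilon/(2\chi)$, we have
$$\epsilon p_im\ge L\quad\text{for all }i.\tag{2}$$

---

**Algorithm 1** ESTIMATE$(x)$

1. Run a *batch* of $m$ trials at $x$. Let $h_t$ and $R_t$ be the function and set of trial $t$, and let $J\subseteq[m]$ be the set of mistakes.
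2. If $|J|>\epsilon m/8$, reject the batch. In that case return to step 1 if this call has seen fewer than $n$ mistakes, and otherwise set $U=[n]$ and go to step 4.
3. Flag the elements of $U=\{i:|\{t\in J:i\in R_t\}|\ge\epsilon p_im\}$. If $|U|>|J|$, return $g=0$.
4. Build a list for each $i$.
   - If $i\notin U$, list $h_t(R_t+i)-h_t(R_t)-2\delta$ for $t\in[m]$.
   - If $i\in U$, list $m_0$ fresh samples of $f_R(i)$ with $R\sim\mu_x$, using $2m_0$ queries.
5. Let $H_i(z)$ be the fraction of the $i$-th list above $z$. Return $g_i=\int_0^\infty(H_i(z)-8\epsilon)_+\,dz$ for each $i$.

---

### 3.1. Analysis

Both lemmas below concern one batch, conditioned on everything before it. The first says that few elements are flagged, wherever the mistakes fall.

**Lemma 3.2.** *With probability at least $1-2mne^{-L}$, for every $J'\subseteq[m]$ with $|J'|\le\epsilon m/8$, at most $|J'|$ elements $i$ satisfy $|\{t\in J':i\in R_t\}|\ge\epsilon p_im$.*

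The second says that the predictions for an unflagged element are mostly right, including those that were never checked. Let
$$A_i=|\{t\in J:i\in R_t\}|,\qquad B_i=|\{t\in[m]:|h_t(R_t+i)-f(R_t+i)|>\delta\}|.$$

**Lemma 3.3.** *With probability at least $1-2ne^{-L}$, every $i$ with $A_i<\epsilon p_im$ has $B_i\le(2e+1)\epsilon m$.*

*Proof of Theorem 3.1.*

**Correctness** A rejected batch contains a mistake, so there are at most $n$ batches. We require the conclusions of Lemmas 3.2 and 3.3 in every batch. We also require that of Fact 2.3 for the samples $(f_{R_t}(i))_{t\le m}$ of every element in every batch, and for the fresh samples in step 4. Fact 2.3 applies because the sets $R_t$ are independent draws from $\mu_x$, whatever the predictor does. The total failure probability is at most $8mn^2e^{-L}\le\omega^{-30}$. Suppose that nothing fails. Then step 3 does not return early.

Fix $i$, and let $X=f_R(i)$ with $R\sim\mu_x$. If $i\notin U$, then all but $B_i+|J|\le7\epsilon m$ trials have both $h_t(R_t+i)$ and $h_t(R_t)$ within $\delta$ of the truth. For those trials, the list entry lies in $[f_{R_t}(i)-4\delta,\ f_{R_t}(i)]$. Hence for every $z$,
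$$\Pr[X>z+4\delta]-8\epsilon\le H_i(z)\le\Pr[X>z]+8\epsilon.\tag{3}$$
If $i\in U$, then (3) follows directly from Fact 2.3.

The right side of (3) gives $g_i\le\int_0^\infty\Pr[X>z]\,dz=\partial_iG(x)$. The left side gives
$$g_i\ge\int_0^c\big(\Pr[X>z+4\delta]-16\epsilon\big)\,dz\ge\mathbb E\min\{X,c\}-4\delta-16\epsilon c.$$

**Query complexity** The last batch costs $m$ queries. Every earlier batch was rejected, so it costs at most $8/\epsilon$ queries per mistake in it. These earlier batches contain at most $\min\{M,n\}$ mistakes. Whenever step 4 is reached, $|U|\le\min\{M,n\}$. The total is therefore at most $m+(8/\epsilon+2m_0)\min\{M,n\}$. $\square$

## 4. Sublinear Algorithm for Submodular Maximization

**Theorem 4.1.** *For every monotone submodular $f$, every known matroid of rank $k$ and every predictor,* MAXIMIZE *returns an independent set $S$ with*
$$\mathbb Ef(S)\ge(1-1/e-20\epsilon)\mathrm{OPT}-4k\delta.$$
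*A run with $M$ mistakes makes*
$$O\big(\chi\,\epsilon^{-4}\log^4\omega+M\,\epsilon^{-2}\log\omega\big)$$
*queries, and no run makes more than $O(n\epsilon^{-4}\log^4\omega)$.*

**Parameters and notation** Let
$$\eta=\frac{\epsilon}{2\ln n},\qquad\theta=1-\eta,\qquad T=\Big\lceil\frac{\ln(2\omega)}{\epsilon\eta}\Big\rceil,\qquad N=\lceil T/\epsilon\rceil.$$
For $a\ge0$ write $\|a\|_\theta=(\sum_ia_i^\theta)^{1/\theta}$. Since $n^{1/\theta-1}\le n^{2\eta}=e^\epsilon$,
$$\|a\|_1\le\|a\|_\theta\le e^\epsilon\|a\|_1.\tag{4}$$
Our potential is $V(g)=\max_{y\in P}\|g\circ y\|_\theta$. For a cardinality constraint, the maximizer has the form $y_i=\min\{1,\lambda g_i^{\theta/\eta}\}$ and is found by sorting.

**Algorithm description** The algorithm has a budget of $N$ steps of length $1/N$. Each phase fixes a direction and follows it to a point where its estimated value has dropped.

---

**Algorithm 2** MAXIMIZE

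1. Set $x\leftarrow(\epsilon/\chi)\mathbf 1$, $g\leftarrow$ ESTIMATE$(x)$ and $N'\leftarrow N$.
2. While $N'>0$, run the following phase, at most $T$ times.
   - Choose $y\in P$ with $\|g\circ y\|_\theta=V(g)$.
   - To *probe* $j\in[N']$, compute $g^{(j)}=\min\{g,\ \text{ESTIMATE}(x+jy/N)\}$. Call $j$ *good* if $\|g^{(j)}\circ y\|_\theta\ge(1-\epsilon)V(g)$, and *bad* otherwise. Index $0$ is good by convention.
   - Probe $N'$. If it is good, put $j=N'$. Otherwise, bisect between a good lower endpoint and a bad upper endpoint to find a bad $j$ such that $j-1$ is good.
   - Set $x\leftarrow x+jy/N$, $g\leftarrow g^{(j)}$ and $N'\leftarrow N'-j$.
3. Round $x/(1+\epsilon)$ by Fact 2.1 and return the result.

---

The bisection probes each index at most once. It does not need the good indices to form an interval.

### 4.1. Analysis

We first show that a bad index lowers the potential.

**Lemma 4.2.** *Let $g\ge0$ have $V(g)>0$, attained at $y$. If $0\le g'\le g$ and $\|g'\circ y\|_\theta\le(1-\epsilon)V(g)$, then $V(g')\le(1-\epsilon)^\eta V(g)$.*

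Next, the potential bounds the value that remains to be gained. Put $D=(1-16\epsilon)\mathrm{OPT}-4k\delta$.

**Lemma 4.3.** *If every call to* ESTIMATE *satisfies (1), then $V(g)\ge D-G(x)$ initially and after every phase.*

*Proof of Theorem 4.1.* The number of calls to ESTIMATE is at most
$$K=1+T(1+\lceil\log N\rceil)=O(\epsilon^{-2}\log^3\omega),$$
and $K\le\omega^6$. Summing the query bound of Theorem 3.1 over the calls proves both query bounds.

With probability at least $1-\epsilon$, every call satisfies (1). Assume this. Assume also that $D>0$, since otherwise the claimed guarantee is trivial. There are two ways for the loop to end.

**Case 1.** All $T$ phases end at a bad index. By (1) and (4), initially $V(g)\le e^\epsilon\sum_if(\{i\})\le2n\,\mathrm{OPT}$. By Lemma 4.2, at the end
$$V(g)\le2ne^{-\epsilon\eta T}\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}.$$
Lemma 4.3 gives $G(x)\ge D-\epsilon\,\mathrm{OPT}$.

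**Case 2.** All $N$ steps are used. Consider a phase that starts at $x$ with estimate $g$ and direction $y$, and view its move as $j$ steps $u\mapsto u+y/N$. Let $j'=j$ if $j$ is good, and $j'=j-1$ otherwise. Then $j'$ is good. Each of the first $j'$ steps satisfies
$$
\begin{aligned}
N\big(G(u+y/N)-G(u)\big)&\ge\langle\nabla G(x+j'y/N),\,y\rangle\\
&\ge\langle g^{(j')},y\rangle\\
&\ge e^{-\epsilon}(1-\epsilon)V(g)\\
&\ge(1-2\epsilon)(D-G(u))_+.
\end{aligned}
$$
The first inequality holds because $\nabla G$ is nonincreasing. The second uses (1). The third uses (4) and the goodness of $j'$. The last uses Lemma 4.3 and $G(u)\ge G(x)$.

This excludes at most one step per phase. So at least $N-T\ge(1-\epsilon)N$ steps multiply $(D-G)_+$ by at most $1-(1-2\epsilon)/N$, and no step increases it. At the end,
$$G(x)\ge(1-e^{-1+3\epsilon})D\ge(1-1/e-2\epsilon)D.$$

In both cases, $G(x)\ge(1-1/e-18\epsilon)\mathrm{OPT}-4k\delta$. The point $x/(1+\epsilon)$ is a convex combination of $\mathbf 1/\chi$, the chosen directions and $0$, so it lies in $P$. The map $t\mapsto G(tx)$ is concave and vanishes at $0$, so $G(x/(1+\epsilon))\ge G(x)/(1+\epsilon)$. This scaling and the failure event together cost at most $2\epsilon\,\mathrm{OPT}$, and Fact 2.1 finishes the proof. $\square$

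### 4.2. Predictors from Entropy and Dimension

It remains to supply predictors that make few mistakes. Both of ours are forms of the halving algorithm.

**Theorem 4.4.** *Let $\pi$ be a known distribution on a countable set of functions. There is an algorithm with expected ratio $1-1/e-20\epsilon$ on every monotone submodular $f$, which makes*
$$O\big(\chi\,\epsilon^{-4}\log^4\omega+\epsilon^{-2}\log\omega\cdot\log(1/\pi(f))\big)$$
*queries whenever $\pi(f)>0$. For $f\sim\pi$, the expected number is $\widetilde O(\chi+H(\pi))$.*

*Proof.* Take $\delta=0$. Condition $\pi$ on the outcomes of all earlier trials. Let $h(R)$ be the value at $R$ that has conditional probability above $1/2$. If there is no such value, or no consistent function, let $h(R)=0$.

Each mistake at least halves the $\pi$-mass of the consistent functions. This mass never falls below $\pi(f)$, so $M\le\log(1/\pi(f))$. Now apply Theorem 4.1. $\square$

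**Theorem 4.5.** *Let $\mathcal C$ be a known class of monotone submodular functions with pseudo-dimension at most $d$, where $d\ge1$. There is an algorithm that has expected ratio $1-1/e-25\epsilon$ on every $f\in\mathcal C$ and always makes $O((\chi+d\log\omega)\,\epsilon^{-4}\log^4\omega)$ queries.*

*Proof.* Query $W=f([n])\le n\,\mathrm{OPT}$. We may assume $W>0$. Keep only the members of $\mathcal C$ with values in $[0,W]$, which include $f$. Set $\delta=\epsilon W/n^2$, so that $4k\delta\le4\epsilon\,\mathrm{OPT}$.

At the start of each call ESTIMATE$(x)$, the predictor takes a cover of this class of radius $\omega^{-15}W$ in $L_1(\mu_x)$. This needs no queries. By Fact 2.4, the cover has $2^{O(d\log\omega)}$ members. In each trial, the predictor commits to a pointwise median of the surviving members. Afterwards it removes those that miss $f(R)$ by more than $\delta$. If none survive, it predicts $0$ for the rest of the call.

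A mistake removes at least half of the survivors. So a call sees $O(d\log\omega)$ mistakes before its cover is exhausted.

Some member $h^*$ of the cover has $\mathbb E_{\mu_x}|h^*-f|\le\omega^{-15}W$. By Markov's inequality, a given trial removes $h^*$ with probability at most $\omega^{-15}n^2/\epsilon\le\omega^{-13}$. There are at most $Knm\le\omega^{11}$ trials in all. Hence the probability that any cover is exhausted is at most $\epsilon$.

Run MAXIMIZE with this predictor, but halt and output $\emptyset$ as soon as a cover is exhausted. Halting lowers the expected value by at most $\epsilon\,\mathrm{OPT}$, and it ensures $M=O(Kd\log\omega)$. The query count in the proof of Theorem 3.1 also applies to an interrupted call. Both claims now follow from Theorem 4.1. $\square$

### 4.3. Nearly-matching Lower Bounds

Both terms in $n/k+d$ are needed, and the ratio cannot be raised. The proofs, given in Appendix B, adapt known hard instances to small classes.

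**Theorem 4.6.** *For every constant $\alpha\in(0,1)$ there is $c>0$ such that the following holds under a cardinality constraint. If $k\le cn$ and $\log n\le d\le n$, then there is a class of at most $2^d$ monotone submodular functions on which expected ratio $\alpha$ requires $\Omega_\alpha(n/k+d/\log^4n)$ queries.*

**Theorem 4.7.** *Consider a cardinality constraint with $k\le\epsilon n/(8\ln(1/\epsilon))$, and let $d\le\epsilon k$ be a positive integer. There is a class of at most $2^d$ monotone submodular functions on which expected ratio $1-1/e+2\epsilon$ requires at least $\epsilon2^d/n-1$ queries.*

These are worst-case statements over classes. A particular class of dimension $d$ may be easier.

# A. Missing Proofs from Section 3

*Proof of Lemma 3.2.* The claim is trivial for $J'=\emptyset$. Fix $J'$ of size $j$, where $1\le j\le\epsilon m/8$. The count $|\{t\in J':i\in R_t\}|$ is binomial with mean at most $\epsilon p_im/8$. By Fact 2.2 and (2), it reaches $\epsilon p_im$ with probability at most $e^{-L}$.

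These counts are independent for different $i$. So at least $j$ of them reach their thresholds with probability at most $(ne^{-L})^j$. A union bound over $J'$ gives failure probability at most $\sum_{j\ge1}(mne^{-L})^j\le2mne^{-L}$. $\square$

*Proof of Lemma 3.3.* Fix $i$. Condition on the history up to and including the choice of $h_t$, and let
$$b_t=\Pr_{R\sim\mu_x}\big[\,|h_t(R+i)-f(R+i)|>\delta\,\big].$$
Trial $t$ contributes to $B_i$ with conditional probability $b_t$. Since $\mu_x$ is a product distribution, the law of $R$ given $i\in R$ is the law of $R+i$. Hence trial $t$ contributes to $A_i$ with conditional probability $p_ib_t$.

Let $X_t$ be adapted indicators with conditional means $a_t$. For every real $\lambda$, iterating the inequality $1+a_t(e^\lambda-1)\le\exp(a_t(e^\lambda-1))$ gives
$$\mathbb E\exp\Big(\lambda\sum_tX_t-(e^\lambda-1)\sum_ta_t\Big)\le1.$$
Apply this to $B_i$ with $\lambda=1$ and to $A_i$ with $\lambda=-1$. By Markov's inequality, with probability at least $1-2e^{-L}$,
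$$B_i\le(e-1)\sum_tb_t+L\qquad\text{and}\qquad(1-1/e)\,p_i\sum_tb_t\le A_i+L.$$
Together these give $B_i\le e(A_i+L)/p_i+L$. If $A_i<\epsilon p_im$, then (2) bounds this by $(2e+1)\epsilon m$. Finally, take a union bound over $i$. $\square$

# B. Missing Proofs from Section 4

*Proof of Lemma 4.2.* All sums below range over $I=\{i:g_i>0\}$. The point $y$ maximizes the concave function $\sum_i(g_iy_i)^\theta$ over $P$. We have $y_i>0$ on $I$. Otherwise a small move toward $\mathbf 1/\chi$ would increase this function, because $t^\theta$ has infinite derivative at $0$.

Put $z_i=(g_iy_i)^\theta/V(g)^\theta$, so that $\sum_iz_i=1$. First-order optimality says that
$$\sum_iz_i\,y_i'/y_i\le1\qquad\text{for every }y'\in P.\tag{5}$$
Let $a_i=g_i'/g_i\in[0,1]$. The hypothesis of the lemma reads $\sum_iz_ia_i^\theta\le(1-\epsilon)^\theta$. For every $y'\in P$,
$$
\begin{aligned}
\frac{\|g'\circ y'\|_\theta^\theta}{V(g)^\theta}&=\sum_iz_i\,a_i^\theta\,(y_i'/y_i)^\theta\\
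&\le\Big(\sum_iz_i\,y_i'/y_i\Big)^\theta\Big(\sum_iz_i\,a_i^{\theta/\eta}\Big)^\eta\\
&\le\Big(\sum_iz_i\,a_i^\theta\Big)^\eta\le(1-\epsilon)^{\theta\eta}.
\end{aligned}
$$
The second line is Hölder's inequality with $\theta+\eta=1$. The third uses (5) and $a_i\le1$. Taking the power $1/\theta$ proves the lemma. $\square$

*Proof of Lemma 4.3.* Let $O$ be an optimal set. For $i\in O$, let $O_{<i}=O\cap[i-1]$ and $c_i=f_{O_{<i}}(i)$, so that $\sum_{i\in O}c_i=\mathrm{OPT}$. For every $R$,
$$\mathrm{OPT}-f(R)\le f(R\cup O)-f(R)=\sum_{i\in O}f_{R\cup O_{<i}}(i)\le\sum_{i\in O}\min\{f_R(i),c_i\}.$$
Define $\phi_i(x)=\mathbb E_{R\sim\mu_x}\min\{f_R(i),c_i\}$. Then $\sum_{i\in O}\phi_i(x)\ge\mathrm{OPT}-G(x)$, and each $\phi_i$ is nonincreasing in $x$.

The current vector $g$ is a minimum of estimates made at points $x'\le x$. Applying (1) with $c=c_i$ to each of them gives $g_i\ge\phi_i(x)-16\epsilon c_i-4\delta$ for $i\in O$. Since $\mathbf 1_O\in P$ and $|O|\le k$, inequality (4) yields
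$$V(g)\ge\sum_{i\in O}g_i\ge\mathrm{OPT}-G(x)-16\epsilon\,\mathrm{OPT}-4k\delta=D-G(x).\qquad\square$$

For the dimension term of Theorem 4.6 we use the following result. The range of the weights is that of its authors' construction.

**Fact B.1** (Peng & Rubinstein, 2025, Theorem 3.7). *For every constant $\alpha'\in(0,1)$ there is $c'>0$ such that the following holds for $2\le k'\le c'n'$. Suppose that an algorithm finds an $\alpha'$-approximate $k'$-subset with probability $0.99$ for every additive function on $[n']$ with nonnegative integer weights of size $O_{\alpha'}(\log n')$. Then it makes $\Omega_{\alpha'}(n'/\log^2n')$ queries.*

*Proof of Theorem 4.6.* Consider an algorithm with expected ratio $\alpha$ that makes at most $q$ queries. We choose the class according to which term dominates.

**Case 1: $d/\log^4n\le4n/k$.** We hide one element, following the idea behind the $\Omega(n/k)$ bounds of Kuhnle (2021) and Li et al. (2022). Take the $n\le2^d$ functions
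$$f^j(S)=\min\{1,\ \mathbf 1[j\in S]+\alpha|S|/(4k)\},\qquad j\in[n].$$
Each has optimum $1$. Fix the algorithm's coins and run it on $\min\{1,\alpha|S|/(4k)\}$. Sets of size at least $4k/\alpha$ have value $1$ under all these functions. The smaller queries and the output together contain at most $4k(q+1)/\alpha$ elements. For every other $j$, the run on $f^j$ is identical and its output has value at most $\alpha/4$.

Averaging over $j$ and the coins gives $\alpha\le\alpha/4+4k(q+1)/(\alpha n)$. So $q=\Omega_\alpha(n/k)$ when $c$ is small enough.

**Case 2: $d/\log^4n>4n/k$.** Let
$$d'=d/\log n,\qquad b=\lceil n/d'\rceil,\qquad n'=\lfloor n/b\rfloor,\qquad k'=\lfloor k/b\rfloor.$$
Then $d'/4\le n'\le d'$, $k'\ge2$ and $k'/n'\le2k/n$. Fix disjoint blocks $B_1,\dots,B_{n'}\subseteq[n]$ of size $b$. For each weight vector $w$ in Fact B.1 with $\alpha'=\alpha/4$, include the function
$$f^w(S)=\sum_jw_j|S\cap B_j|.$$
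Since $n\ge1/c$, for small enough $c$ all weights are below $n$. The class thus has at most $n^{n'}\le2^d$ members.

Writing the coefficients $|S\cap B_j|$ in binary lets us answer a query to $f^w$ with $O(\log n)$ subset-sum queries to $w$. Let $\mathrm{OPT}'$ be the largest weight of a $k'$-subset of $[n']$. The optimum of $f^w$ is at least $b\,\mathrm{OPT}'$.

Given the output $S$, the numbers $|S\cap B_j|/(2b)$ lie in $[0,1]$ and sum to at most $k'$. They are therefore the marginals of a random subset of $[n']$ of size at most $k'$. Its expected weight is at least $\alpha\,\mathrm{OPT}'/2$, so it is $(\alpha/4)$-approximate with probability at least $\alpha/4$. Repeating $O(1/\alpha)$ times and keeping the best set raises this probability to $0.99$.

By Fact B.1, $q\log n+1=\Omega_\alpha(d/\log^3n)$. In this case $d/\log^3n>4/c$, so for small $c$ we get $q=\Omega_\alpha(d/\log^4n)$. $\square$

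*Proof of Theorem 4.7.* We use a smooth form of the hidden-set instance (Nemhauser & Wolsey, 1978; Mirrokni et al., 2008). Let $\psi(t)=e^{-t}$ for $t\le\epsilon$, and $\psi(t)=e^{-\epsilon}(1+\epsilon-t)_+$ for $t>\epsilon$. This function is nonnegative, nonincreasing and convex, and $\psi(t)\le e^{-t}$. For a $k$-set $O$, define
$$f^O(S)=\min\big\{1-\epsilon,\ 1-\psi(|S\cap O|/k)\,e^{-|S\setminus O|/k}\big\},\qquad f^0(S)=\min\big\{1-\epsilon,\ 1-e^{-|S|/k}\big\}.$$
A product of nonnegative, nonincreasing supermodular functions has the same three properties. Hence $f^O$ is monotone submodular. Its optimum is $f^O(O)=1-\epsilon$.

Say that $S$ *exposes* $O$ if $f^O(S)\ne f^0(S)$. This requires both $|S|<k\ln(1/\epsilon)$ and $|S\cap O|>\epsilon k$. For a set $S$ of this size and a uniformly random $O$, we have $\mathbb E|S\cap O|\le\epsilon k/8$. By Fact 2.2, $S$ exposes $O$ with probability at most $e^{-\epsilon k}\le2^{-d}$.

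Draw a list of $2^d$ independent random $k$-sets. A fixed $S$ exposes $n$ or more entries with probability at most $\binom{2^d}{n}2^{-dn}\le1/n!<2^{-n}$. So there is a list in which every $S$ exposes fewer than $n$ entries. Our class consists of the functions $f^O$ for $O$ in this list.

Suppose that $q+1\le\epsilon2^d/n$. Fix the algorithm's coins and run it on $f^0$. Its queries and output expose at most an $\epsilon$ fraction of the list. For every other entry $O$, the run on $f^O$ is identical and its output has value at most $1-1/e$. The average value over the list and the coins is thus at most
$$1-1/e+\epsilon<(1-1/e+2\epsilon)(1-\epsilon),$$
so the algorithm misses the required ratio on some member of the class. $\square$
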